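\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumitem}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\fillin}{\operatorname{fill}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\states}{\operatorname{states}}

\title{One reduction for the NP-completeness of\\ optimal moral graph triangulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The cost of the junction tree algorithm on a Bayesian network depends on how
the network's moral graph is triangulated. A theorem of Li, Allison and Korb
states that optimal triangulation of moral graphs is NP-complete under each of
three constraints: minimum fill-in, treewidth and total states. Their proof
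consists of three reductions from three vertex ordering problems. This paper
proves the whole theorem by one reduction from vertex cover. The reduction adds
three overlapping cliques to a graph, after which each of the three optima
determines the size of a smallest vertex cover. No hardness result about
triangulations or vertex orderings is assumed. The theorem holds even for
networks of binary variables with at most two parents each.
\end{abstract}

\section{Introduction}

The junction tree algorithm of \citet{lauritzen1988} prepares a Bayesian
network for exact inference in three stages. The directed acyclic graph (DAG)
of the network is \textit{moralized}, the moral graph is \textit{triangulated},
and the maximal cliques of the result are arranged in a \textit{junction tree}
(JT). Inference keeps one table for each of these cliques, so the choice of
triangulation matters. Three decision problems express what it means for a
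moral graph $M$ to have a good triangulation:
\begin{itemize}
  \item minimum fill-in: given $\lambda$, does some triangulation of $M$ add at
  most $\lambda$ edges?
  \item treewidth: given $\omega$, does some triangulation of $M$ have at most
  $\omega+1$ vertices in every clique?
  \item total states: given $\delta$, does some triangulation of $M$ need at
  most $\delta$ table entries over all its maximal cliques?
\end{itemize}

For general graphs, these problems were treated by \citet{yannakakis1981},
\citet{arnborg1987} and \citet{wen1990}, who started from optimal linear
arrangement, minimum cut linear arrangement and elimination degree sequence,
respectively. \citet{li2019} observed that the graphs built in those works are
not moral. They modified each construction, checked morality through a
recursive characterization of moral graphs, and recomputed the cost of a vertex
ordering in each case. There is a quicker, folklore way to obtain a moral
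graph, which is to give the two ends of every edge a new common child (compare
the use of auxiliary variables in \citealp{pearl1988}). We use it too, but on
its own it leaves all the work in the hardness proofs for general graphs.

Those proofs have been simplified one at a time. For minimum fill-in,
\citet{cao2016} gave a short reduction from vertex cover, and asked whether it
could be adapted to treewidth. For treewidth, \citet{bodlaender2025} gave a
short reduction that relies on the hardness of pathwidth, and
\citet{bonnet2026} gave a self-contained one from 3-SAT. Bonnet's key
observation is that when a graph is partitioned into three cliques, some node
of any tree decomposition covers all edges between the cliques, and that vertex
cover is hard on tripartite graphs. His proof also needs variable and clause
gadgets, three path decompositions and an exchange argument, and it duplicates
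the formula to absorb an additive error. For total states, \citet{bartels2006}
reduced from treewidth by giving each variable so many states that the largest
clique dominates the sum.

This paper replaces the separate arguments by a single one. The padding
vertices in our construction and the count of fill-in edges are taken from
\citet[Reductions 1 and 2]{cao2016}. The median argument is that of
\citet[Lemma 6]{bonnet2026}, and we let one clique dominate the total states as
\citet{bartels2006} do. The new step is to combine the first two ideas, by
making the three colour classes in Cao and Sandeep's graph into cliques. Every
triangulation then has a clique that contains both a vertex cover and all the
padding, and this one clique accounts for all three costs. Apart from textbook
facts on triangulated graphs, the proof assumes only that vertex cover is
NP-complete. Section~\ref{sec:pre} states those facts.
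Section~\ref{sec:triangulation} gives the construction and two lemmas about it,
and then reads off the three results.

\section{Preliminary}
\label{sec:pre}

Graphs are finite and simple, and they are undirected unless called DAGs.
Numbers in problem instances are written in binary.

\begin{definition}
The \textbf{moral graph} of a DAG has the same vertices as the DAG. Two
vertices are adjacent in it if one is a parent of the other or if they have a
common child. A graph is \textbf{moral} if it is the moral graph of some DAG.
\end{definition}

\begin{definition}
A \textbf{hole} is a chordless cycle of length at least four. A graph is
\textbf{triangulated} if it has no hole. A \textbf{triangulation} of a graph
$M$ is a triangulated graph obtained from $M$ by adding edges, which are called
\textbf{fill-in edges}.
\end{definition}

A vertex is \textit{simplicial} if its neighbours form a clique. Such a vertex
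lies on no hole.

For a triangulation $T$ of $M$, let $\fillin(T)$ be the number of fill-in
edges, and let $\wid(T)$ be the size of a largest clique minus one. The
\textit{treewidth} of $M$ is the least value of $\wid(T)$. If each vertex $v$
is a variable with $s(v)$ states, let
\[
  \states(T)=\sum_{Q}\ \prod_{v\in Q}s(v),
\]
where $Q$ ranges over the maximal cliques of $T$. All variables in our
reduction are binary, so there $\states(T)=\sum_Q 2^{|Q|}$.

\begin{definition}
A \textbf{junction tree} of a graph $T$ is a tree $J$ whose nodes are the
maximal cliques of $T$, such that for each vertex $v$ of $T$ the nodes
containing $v$ form a connected subtree $J_v$.
\end{definition}

\begin{theorem}[\citealp{buneman1974,gavril1974}; see
{\citealp[Chapter 4]{golumbic1980}}]
\label{thm:standard}
Every triangulated graph has a junction tree. In polynomial time, one can test
whether a graph is triangulated and, if it is, list its maximal cliques.
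\end{theorem}

It follows that all three problems are in NP, with a triangulation as the
certificate. It makes no difference how the morality of the input is
guaranteed. Our reduction outputs a DAG along with its moral graph, and if
morality has to be verified, a DAG can be added to the certificate.

\section{Optimal moral graph triangulation}
\label{sec:triangulation}

A \textit{vertex cover} of a graph $G$ is a set of vertices that contains an
end of every edge. Let $\tau(G)$ be the least size of a vertex cover. Deciding
whether $\tau(G)\le k$ is NP-complete \citep{karp1972}. We start from the
following special case, which is hard by the subdivision argument of
\citet{poljak1974}.

\medskip
\noindent\textbf{TRIPARTITE VERTEX COVER (TVC)}\\
INSTANCE: Graph $G=(V,E)$ with $n\ge 3$ vertices, partition
$V=V_1\sqcup V_2\sqcup V_3$ into independent sets, integer $0\le k\le n$.\\
QUESTION: Is $\tau(G)\le k$?

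\begin{lemma}
\label{lm:tvc}
TVC is NP-hard.
\end{lemma}
\begin{proof}
Let $G_0$ be a graph with $m\ge1$ edges. Form $G$ by replacing each edge $uv$
with a path $u,a,b,v$ through two new vertices. The old vertices, the $a$'s and
the $b$'s are three independent sets, so it suffices to show that
$\tau(G)=\tau(G_0)+m$.

A cover of $G_0$ extends to a cover of $G$ by one vertex per path: take $b$ if
$u$ is in the cover, and $a$ otherwise. Conversely, a cover of $G$ contains $a$
or $b$ on each path. Whenever it contains both, replace $a$ by $u$. The
resulting cover is no larger and has exactly one new vertex on each path, so it
also contains $u$ or $v$. Deleting its $m$ new vertices leaves a cover of
$G_0$.
\end{proof}

From now on, fix an instance of TVC and put $p=n^2$. The transformation has
three steps (Figure~\ref{fg:reduction}).
\begin{enumerate}[label=S\arabic*.]
  \item Take disjoint sets $U_1,U_2,U_3$ of $p$ new vertices each, and let
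  $U=U_1\cup U_2\cup U_3$.
  \item Form a graph $H$ on $V\cup U$ by keeping the edges of $G$ and making a
  clique of each of the sets
  \[
    K_i=V_i\cup(U\setminus U_i),\qquad i=1,2,3.
  \]
  \item Form a DAG of binary variables in which the vertices of $H$ have no
  parents, and each edge $uv$ of $H$ contributes a new vertex $z_{uv}$ with
  parents $u$ and $v$. Let $M$ be its moral graph.
\end{enumerate}
The graph $M$ is moral by definition and is built in polynomial time. It
consists of $H$ together with a triangle $\{u,v,z_{uv}\}$ on each edge $uv$ of
$H$. Any two vertices of $U$ lie in a common $K_i$, so $U$ is a clique, and $M$
is connected. Each vertex of $V_i$ has exactly $p$ non-neighbours in $U$,
namely the vertices of $U_i$.

\begin{figure}
\centering
\begin{tikzpicture}[
  part/.style={circle,draw,inner sep=1.5pt},
  bag/.style={rectangle,rounded corners,draw,inner sep=4pt}]
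  \node[part] (U1) at (270:0.8) {$U_1$};
  \node[part] (U2) at (30:0.8)  {$U_2$};
  \node[part] (U3) at (150:0.8) {$U_3$};
  \node[part] (V1) at (90:1.8)  {$V_1$};
  \node[part] (V2) at (210:1.8) {$V_2$};
  \node[part] (V3) at (330:1.8) {$V_3$};
  \draw (U1)--(U2) (U2)--(U3) (U3)--(U1);
  \draw (V1)--(U2) (V1)--(U3) (V2)--(U1) (V2)--(U3) (V3)--(U1) (V3)--(U2);
  \draw[densely dashed] (V1) to[bend right=45] (V2);
  \draw[densely dashed] (V2) to[bend right=45] (V3);
  \draw[densely dashed] (V3) to[bend right=45] (V1);
  \node at (0,-2.3) {(a)};
  \begin{scope}[xshift=6.5cm]
    \node[bag] (B)  at (0,0)     {$U\cup C$};
    \node[bag] (B1) at (90:1.7)  {$K_1\cup C$};
    \node[bag] (B2) at (215:2.0) {$K_2\cup C$};
    \node[bag] (B3) at (325:2.0) {$K_3\cup C$};
    \draw (B)--(B1) (B)--(B2) (B)--(B3);
    \node at (0,-2.3) {(b)};
  \end{scope}
\end{tikzpicture}
\caption{(a) the graph $H$, where circles are cliques, solid lines stand for
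all edges between two sets, and dashed lines stand for the edges of $G$;
(b) the four cliques that triangulate $H$, given a vertex cover $C$ of $G$.}
\label{fg:reduction}
\end{figure}

The next two lemmas pass from triangulations to vertex covers and back.

\begin{lemma}
\label{lm:lower}
Every triangulation $T$ of $M$ has a clique $U\cup C$, where $C\subseteq V$ is
a vertex cover of $G$.
\end{lemma}
\begin{proof}
In a JT $J$ of $T$, choose nodes $Q_i\supseteq K_i$ for $i=1,2,3$, not
necessarily distinct. Let $Q$ be their median, the node that lies on all three
paths between pairs of them. Any connected subtree that contains $Q_i$ and
$Q_j$ for some $i\ne j$ also contains $Q$.

A vertex $u\in U$ belongs to two of the sets $K_i$. Hence $J_u$ is such a
subtree, and $u\in Q$. An edge $uv$ of $G$ has $u\in V_i$ and $v\in V_j$ with
$i\neq j$. The subtrees $J_u$ and $J_v$ meet, because some maximal clique
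contains both $u$ and $v$. Hence $J_u\cup J_v$ is such a subtree, and $Q$
contains $u$ or $v$. Take $C=Q\cap V$.
\end{proof}

\begin{lemma}
\label{lm:upper}
Let $C$ be a vertex cover of $G$, and let $T_C$ be obtained from $M$ by making
cliques of the four sets
\[
  U\cup C,\qquad K_1\cup C,\qquad K_2\cup C,\qquad K_3\cup C.
\]
Then $T_C$ is triangulated, and each of its maximal cliques is one of these
four sets or a triangle $\{u,v,z_{uv}\}$.
\end{lemma}
\begin{proof}
Each $z_{uv}$ is simplicial, since its closed neighbourhood is its triangle.
Delete all these vertices. Now each $v\in V_i\setminus C$ is simplicial with
closed neighbourhood $K_i\cup C$, because all its neighbours in $G$ lie in $C$.
Deleting these vertices too leaves the clique $U\cup C$. So $T_C$ has no hole.
A clique of $T_C$ lies either in $U\cup C$ or in the closed neighbourhood named
above for its first deleted vertex.
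\end{proof}

The clique $U\cup C$ has $3p+|C|$ vertices. All other maximal cliques of $T_C$
have at most $2p+n$ vertices, so they are much smaller. What remains is to
count.

\subsection{Minimum fill-in}

\begin{lemma}
\label{lm:fill}
$\tau(G)\le k$ if and only if $M$ has a triangulation $T$ with
$\fillin(T)<p(k+1)$.
\end{lemma}
\begin{proof}
Let $C$ be a vertex cover with $|C|\le k$. Since $U$ and the $K_i$ are already
cliques of $M$, every fill-in edge of $T_C$ has an end in $C$. A vertex of $C$
gains $p$ neighbours in $U$ and at most $n-1$ in $V$. So
$\fillin(T_C)\le kp+k(n-1)<p(k+1)$. Conversely, if $\tau(G)\ge k+1$, then in
any triangulation the clique of Lemma~\ref{lm:lower} contains
$p|C|\ge p(k+1)$ fill-in edges between $C$ and $U$.
\end{proof}

\begin{theorem}
\label{thm:fill}
Minimum fill-in is NP-complete on moral graphs.
\end{theorem}
\begin{proof}
The problem is in NP, and Lemma~\ref{lm:fill} reduces TVC to it with
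$\lambda=p(k+1)-1$.
\end{proof}

\subsection{Treewidth}

\begin{lemma}
\label{lm:tw}
The treewidth of $M$ is $3p+\tau(G)-1$.
\end{lemma}
\begin{proof}
If $C$ is a smallest vertex cover, the largest clique of $T_C$ has
$3p+\tau(G)$ vertices. By Lemma~\ref{lm:lower}, every triangulation has a
clique at least this large.
\end{proof}

\begin{theorem}
\label{thm:tw}
Treewidth is NP-complete on moral graphs.
\end{theorem}
\begin{proof}
The problem is in NP, and Lemma~\ref{lm:tw} reduces TVC to it with
$\omega=3p+k-1$.
\end{proof}

\subsection{Total states}

\begin{lemma}
\label{lm:states}
$\tau(G)\le k$ if and only if $M$ has a triangulation $T$ with
$\states(T)<2^{3p+k+1}$.
\end{lemma}
\begin{proof}
Let $C$ be a vertex cover with $|C|\le k$. The graph $H$ has at most $4p$
vertices and hence at most $8p^2$ edges. As $p\ge9$, the triangles
$\{u,v,z_{uv}\}$ have at most $64p^2\le 2^{2p}$ states in total. By
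Lemma~\ref{lm:upper} and $n+2\le p$,
\[
  \states(T_C)\le 2^{3p+k}+3\cdot2^{2p+n}+2^{2p}
  <2^{3p+k}+2^{2p+n+2}\le 2^{3p+k+1}.
\]
Conversely, if $\tau(G)\ge k+1$, then by Lemma~\ref{lm:lower} every
triangulation has a maximal clique with at least $3p+k+1$ vertices. That clique
alone has at least $2^{3p+k+1}$ states.
\end{proof}

\begin{theorem}
\label{thm:states}
Total states is NP-complete on moral graphs, even when all variables are
binary.
\end{theorem}
\begin{proof}
The problem is in NP, and Lemma~\ref{lm:states} reduces TVC to it with
$\delta=2^{3p+k+1}-1$, a number of $O(n^2)$ bits.
\end{proof}

\section{Conclusion}

Theorems~\ref{thm:fill}, \ref{thm:tw} and \ref{thm:states} are the three
NP-completeness results of \citet{li2019}. Here they have a common cause. Every
triangulation of $M$ must join a vertex cover of $G$ to the clique $U$, and
each vertex of that cover costs $p$ fill-in edges, adds one to the size of the
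clique and doubles its table. The same connected moral graph therefore serves
all three constraints. It comes from a two-layer Bayesian network of binary
variables with at most two parents each, so optimal triangulation is hard even
when every conditional probability table has at most eight entries.

\end{document}
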